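# Common Component Analysis Near the Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Common Component Analysis (CCA), the problem of representing several covariance matrices in one subspace of prescribed dimension. An eigenvalue computation bounds the energy that such a subspace can capture. Even when this bound is almost attained, the standard initialization and updates can miss the optimum by a constant fraction of the energy. We show that all such instances can be solved almost optimally. If the global optimum is within $\gamma$ of the bound, measured as a fraction of the total energy, a randomized algorithm finds a subspace of exactly the prescribed dimension within $O(\sqrt\gamma\log^{12}(1/\gamma))$ of it. For fixed $\gamma$ the running time is polynomial, whatever the dimension of the subspace, and no eigenvalue gap is needed. The exponent $1/2$ is optimal under the Small-Set Expansion Hypothesis. Up to logarithms, the result extends the Raghavendra–Tan theorem on almost perfect bisections from graphs to noncommuting matrices. It also applies to Tucker approximation of every fixed order.

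## 1 Introduction

Data collected over several periods or populations are often summarized by covariance matrices $X_1,\dots,X_T$. For one matrix, Principal Component Analysis gives the best representation in $r$ dimensions. For several, Wang, Banerjee and Boley [18] proposed CCA, which seeks one $r$-dimensional subspace serving all of them.

The analysis in [18] rests on the matrix $M=\sum_tX_t^2$. Let $p_1$ be the fraction of its trace carried by its $r$ largest eigenvalues. Every subspace has relative error at least $1-p_1$, and the leading eigenspace of $M$ has error at most $1-p_1^2$. That paper also gives a condition under which the lower bound is attained and the global optimum is found. It leaves open what happens when the bound is only nearly attained. Its algorithms can then fail (Section 5), as can the usual tensor methods [6].

In this paper we prove the following. If some $r$-dimensional subspace has error at most $1-p_1+\gamma$, then one with error $1-p_1+O(\sqrt\gamma\log^{12}(1/\gamma))$ can be found in polynomial time for fixed $\gamma$. Since $p_1$ is computable, the output certifies its own distance from the global optimum.

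The difficulty is the prescribed dimension. When $M=I$, the task is to find an almost invariant subspace of given dimension, and this contains graph bisection. For graphs one rounds a relaxation vertex by vertex, preserving the probability that each vertex is chosen [16]. Noncommuting matrices have no preferred basis in which to do so. Thresholding a Gaussian combination of matrices does not control the dimension, since the combination may have only two distinct eigenvalues. Moreover, the sum of two almost invariant subspaces need not be almost invariant.

We proceed in three steps. A relaxation first gives a subspace whose dimension may be wrong. We then use products of random matrices to break the undecided part of the relaxation into almost invariant pieces of small rank. The cost of a piece of dimension about $d$ has an upper bound independent of $d$, so we can afford pieces of all sizes in a geometric progression. Finally we place these pieces in one eigenbasis and select some of them to correct the dimension.

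Section 2 formulates the problem and states the main results. Section 3 constructs the pieces and discusses earlier work. Section 4 gives the algorithm and its applications. Section 5 contains an example and the lower bound, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $[X,A]=XA-AX$. Projections are orthogonal. The spectral projection of $A$ for eigenvalues above $\tau$ is $\mathbf 1(A>\tau)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We work with exact real arithmetic, including eigendecompositions, sampling, and solutions of semidefinite programs.

## 2 Problem Formulation

Let $X_1,\dots,X_T$ be real symmetric $n\times n$ matrices, and put $M=\sum_tX_t^2$ and $M_T=\operatorname{Tr}M$. CCA minimizes $\sum_t\|X_t-UY_tU^T\|^2$ over $Y_t$ and $U$ with $U^TU=I_r$. For fixed $P=UU^T$ the minimum is $M_T-f(P)$, where

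$$f(P)=\sum_t\|PX_tP\|^2=\operatorname{Tr}(PM)-\ell(P),\qquad \ell(A)=\tfrac12\sum_t\|[X_t,A]\|^2 .$$

For a projection, $\ell(P)=\sum_t\|(I-P)X_tP\|^2$ measures the failure of its range to be invariant. Let $f^{\max}$ be the maximum of $f$ at rank $r$, and let $f_1^{\max}=p_1M_T$ be the sum of the $r$ largest eigenvalues of $M$. Then $f^{\max}\le f_1^{\max}$.

**Theorem 1** *Let $0<\gamma\le1/2$, and suppose $f^{\max}\ge f_1^{\max}-\gamma M_T$. A randomized algorithm running in time $T\,n^{\mathrm{poly}(1/\gamma)}$ finds, with probability at least $2/3$, a projection $P$ of rank exactly $r$ such that*

$$f(P)\ \ge\ f_1^{\max}-C\sqrt\gamma\,\log^{12}(1/\gamma)\,M_T .$$

We deduce this from a more general statement. Fix a matrix $G\succeq M$. Write $G-I=G_+-G_-$ for the decomposition into positive and negative parts, and set

$$N=2\operatorname{Tr}G,\qquad q(A)=\ell(A)+\operatorname{Tr}G_+(I-A)^2+\operatorname{Tr}G_-A^2 .$$

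Also fix an algebra $\mathcal A\subseteq\mathbb R^{n\times n}$, given by a basis, that contains $I$ and $G$ and is closed under transposition. Outside Section 4.3 it is the full matrix algebra.

**Theorem 2** *Let $\gamma>0$ be below a suitable absolute constant. Suppose a projection $P^*\in\mathcal A$ of rank $r$ has $q(P^*)\le\gamma N$. In time $T\,n^{\mathrm{poly}(1/\gamma)}$ one can find, with probability at least $2/3$, a projection $P\in\mathcal A$ with*

$$q(P)+|\operatorname{rank}P-r|\ \le\ C\sqrt\gamma\,\log^{12}(1/\gamma)\,N .$$

**Corollary 1** *Suppose $\sum_tX_t^2\preceq I$ and some projection of rank $r$ has $\ell\le\gamma n$, where $0<\gamma\le1/2$. In the same time one can find a projection of rank exactly $r$ with $\ell\le C\sqrt\gamma\log^{12}(1/\gamma)\,n$.*

*Proof:* Take $G=I$, so that $q=\ell$. Adding or removing $k$ dimensions changes $\sqrt\ell$ by at most $\sqrt k$. For $\gamma$ bounded away from zero the claim is trivial. ■

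We begin with some tools. Put $V=G_++G_-$, and define the *cost* of a complex matrix by

$$e(A)=\ell(A)+\tfrac12\operatorname{Tr}V(AA^*+A^*A).$$

The function $\sqrt e$ is a seminorm, invariant under adjoints and complex conjugation. For Hermitian matrices, $\sqrt{q(A+B)}\le\sqrt{q(A)}+\sqrt{e(B)}$.

Let $A$ be Hermitian with eigenpairs $(a_i,u_i)$, and put $w_{ij}=\sum_t|u_i^*X_tu_j|^2$ and $v_i=u_i^*Vu_i$. For every real function $\phi$,

$$e(\phi(A))=\sum_{i<j}w_{ij}\big(\phi(a_i)-\phi(a_j)\big)^2+\sum_iv_i\,\phi(a_i)^2, \tag{1}$$

and the first sum is $\ell(\phi(A))$. For a matrix made of $n\times n$ blocks, $e$ and $\ell$ denote sums over the blocks. Formula (1) then holds with $I\otimes X_t$ and $I\otimes V$.

**Lemma 1**

*(a) If $A$ is Hermitian and $\phi$ is $\kappa$-Lipschitz with $\phi(0)=0$, then $e(\phi(A))\le\kappa^2e(A)$.*

*(b) Every block matrix $L$ satisfies $e((LL^*)^{1/2})\le2e(L)$.*

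*(c) Let $A\succeq0$, and let $\tau$ be uniform on an interval of length $1/4$ in $[1/4,\infty)$. Then*
$$\mathbb E\,e(\mathbf 1(A>\tau))\le C\big(\sqrt{\operatorname{rank}(A)\,e(A)}+e(A)\big).$$

*(d) If $A$ is symmetric and $\tau$ is uniform on $[1/2,3/5]$, then*
$$\mathbb E\,q(\mathbf 1(A>\tau))\le C\big(\sqrt{Nq(A)}+q(A)\big).$$

*Proof:* Part (a) follows from (1). For (b), apply (a) with $\phi(x)=|x|$ to $\left(\begin{smallmatrix}0&L\\L^*&0\end{smallmatrix}\right)$.

For (c), let $\mathcal I=\{i:a_i>1/4\}$. Then $\sum_{i\in\mathcal I}v_i\le16e(A)$. Since $M\preceq I+V$,

$$\sum_{i\in\mathcal I}\sum_jw_{ij}=\sum_{i\in\mathcal I}u_i^*Mu_i\le\operatorname{rank}A+16e(A).$$

Only pairs meeting $\mathcal I$ can be separated by $\tau$, and each is separated with probability at most $4|a_i-a_j|$. Now use (1) and the Cauchy–Schwarz inequality.

Part (d) follows in the same way from $\sum w_{ij}\le M_T\le N$, together with $\mathbf 1(a\le\tau)\le7(1-a)^2$ and $\mathbf 1(a>\tau)\le4a^2$. ■

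Let $E=\mathbf 1(G\ge1/2)$. Its rank is at most $N$.

**Lemma 2** *There is a projection $P'\in\mathcal A$ with $P'\preceq E$ and $q(P')+|\operatorname{rank}P'-r|\le Cq(P^*)$.*

*Proof:* Write $q^*=q(P^*)$, so that $\operatorname{Tr}(I-E)P^*\le2q^*$. Let $P'$ project onto the range of $EP^*E$. Then $P'\succeq EP^*E$ and $P'P^*=EP^*$. Hence $r-2q^*\le\operatorname{rank}P'\le r$, and $W=P'-P^*$ satisfies $\|W\|^2\le4q^*$.

Since $G_+=EG_+E$, we have $\operatorname{Tr}G_+(I-P')\le\operatorname{Tr}G_+(I-P^*)\le q^*$. Therefore $\operatorname{Tr}G_+W^2\le4q^*$. Both $M$ and $V$ are at most $I+G_+$, so

$$e(W)\le2\operatorname{Tr}MW^2+\operatorname{Tr}VW^2\le24q^* .$$

The triangle inequality gives $q(P')\le Cq^*$. ■

By trying the possible ranks of $P'$ and multiplying $\gamma$ by a constant, we may assume $P^*\preceq E$ and $1\le r\le N$ in proving Theorem 2.

## 3 Analysis of Almost Invariant Subspaces

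Throughout this section $\gamma$ is sufficiently small and $\omega=\log(1/\gamma)$.

### 3.1 A Relaxation with Weak Correlations

**Lemma 3** *In time $T\,n^{\mathrm{poly}(1/\gamma)}$ one can compute symmetric matrices $\mu,A_1,A_2,\ldots\in\mathcal A$ such that*

$$\operatorname{Tr}\mu=r,\qquad \sum_iA_i^2=\mu-\mu^2,\qquad\operatorname{rank}(\mu-\mu^2)\le N, \tag{2}$$

$$q(\mu)+\sum_ie(A_i)\le\gamma N, \tag{3}$$

$$\sum_i|\operatorname{Tr}A_iB|^2\le\gamma^6N\|B\|^2\quad\text{for every complex }B. \tag{4}$$

*Proof:* Consider the following constraints on a symmetric matrix variable $P\in\mathcal A$:

$$P^2=P,\qquad P=EPE,\qquad\operatorname{Tr}P=r,\qquad q(P)\le\gamma N .$$

A pseudo-expectation of degree $2k$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$, with $\tilde{\mathbb E}1=1$. It vanishes on multiples of the equations, and it is nonnegative on squares and on squares times $\gamma N-q(P)$. Evaluation at $P^*$ is an example, so one can be found by a semidefinite program of size $n^{O(k)}$.

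Put $\mu=\tilde{\mathbb E}P$, and factor the covariance of $P$ as $\sum_iA_i\otimes A_i$. This gives (2) and (3).

If (4) fails, some real symmetric $B$ with $\|B\|=1$ makes the variance $v$ of $\operatorname{Tr}BP$ exceed $\gamma^6N$. Modulo the equations, the sums of squares $s_\pm=\|P\pm\sqrt rB\|^2/(4r)$ equal $\frac12(1\pm\operatorname{Tr}(BP)/\sqrt r)$. The numbers $\pi_\pm=\tilde{\mathbb E}s_\pm$ sum to one. They are positive, since otherwise the covariance would vanish.

Reweighting by $s_\pm/\pi_\pm$ gives pseudo-expectations of degree $2k-2$. Their means satisfy

$$\pi_+\mu_++\pi_-\mu_-=\mu,\qquad \operatorname{Tr}B(\mu_\pm-\mu)=\pm\frac{v}{2\pi_\pm\sqrt r}.$$

Consequently one of them has $\|\mu_\pm\|^2\ge\|\mu\|^2+v^2/r\ge\|\mu\|^2+\gamma^{12}N$. We always have $\|\mu\|^2\le r\le N$, so this step can be repeated at most $\gamma^{-12}$ times. It suffices to start with $k=\lceil\gamma^{-12}\rceil+2$. ■

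By (2), $0\preceq\mu\preceq I$, and at most $N$ eigenvalues of $\mu$ lie in $(0,1)$. Properties (2)–(4) and Lemma 1 are preserved on replacing $(\mu,r,G_+,G_-)$ by $(I-\mu,n-r,G_-,G_+)$. This corresponds to complementing the output. We may therefore assume that **at most $r$ eigenvalues of $\mu$ exceed $1/2$**.

### 3.2 Covering by Matrices of Low Rank

This subsection contains the main estimate. Let $L$ be a block column of real $n\times n$ matrices $L_i$. Put

$$\Omega=\sum_iL_iL_i^T,\qquad\beta=\operatorname{Tr}\Omega>0,\qquad\mathcal W=\operatorname{range}\Omega,\qquad m=\dim\mathcal W .$$

Assume, for some $\varepsilon>0$, that

$$\Omega\preceq I/4,\qquad m\le N,\qquad\operatorname{rank}L\le N,\qquad\sum_i|\operatorname{Tr}L_iA|^2\le\varepsilon^4N\|A\|^2\ \text{ for all }A. \tag{5}$$

We first construct a random matrix whose compression to any subspace carrying much of $\Omega$ is far from scalar. A Gaussian combination of the $L_i$ would not do, because its compression can vanish. We use the blocks of $(LL^T)^{1/2}$ instead.

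**Lemma 4** *One can sample a Hermitian matrix $Y$ supported on $\mathcal W$ with $\mathbb EY=0$, $\|Y\|_2\le1/4$ and $\mathbb E\,e(Y)\le2\varepsilon^2e(L)$, such that every $0\preceq D\preceq I$ satisfies*

$$\mathbb E\min_{y\in\mathbb R}\|D^{1/2}(Y-yI)D^{1/2}\|^2\ \ge\ \frac{\varepsilon^2}2\left(\frac{(\operatorname{Tr}\Omega D)^2}{\beta}-3\varepsilon^2N\right). \tag{6}$$

*Proof:* Let $B=(LL^T)^{1/2}$, with blocks $B_{ij}=B_{ji}^T$. For independent standard complex Gaussians $g_{ij}$, put

$$\Gamma=\sum_{i,j}g_{ij}B_{ij},\qquad\Xi=(\Gamma+\Gamma^*)/\sqrt2 .$$

Then $\mathbb E\,\Xi D\Xi=\sum_{i,j}B_{ij}DB_{ji}$, and in particular $\mathbb E\,\Xi^2=\Omega$. Also $\mathbb E\,e(\Xi)=e(B)\le2e(L)$. Obtain $Y$ by clipping the eigenvalues of $\varepsilon\Xi$ to $[-1/4,1/4]$. All claims except (6) follow from symmetry and Lemma 1(a).

Let $a=\operatorname{Tr}\Omega D$ and $\hat D=I\otimes D$. By the Cauchy–Schwarz inequality,

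$$\mathbb E\operatorname{Tr}(D\Xi D\Xi)=\|B^{1/2}\hat DB^{1/2}\|^2\ge\frac{(\operatorname{Tr}\hat DB^2)^2}{\|B\|^2}=\frac{a^2}\beta .$$

The polar decomposition of $L$ gives $B_{ij}=L_iO_j^T$ with $\sum_j\|O_j\|^2=\operatorname{rank}L$. Hence (5) yields

$$\mathbb E(\operatorname{Tr}D^2\Xi)^2=\sum_{i,j}|\operatorname{Tr}L_iO_j^TD^2|^2\le\varepsilon^4N^2 .$$

Write $|A|_D=\min_y\|D^{1/2}(A-yI)D^{1/2}\|$, a seminorm bounded by $\|A\|$. For $D\ne0$,

$$|\Xi|_D^2=\operatorname{Tr}(D\Xi D\Xi)-\frac{(\operatorname{Tr}D^2\Xi)^2}{\operatorname{Tr}D^2}.$$

If $\operatorname{Tr}D^2\ge\varepsilon^2N$, we obtain $\mathbb E|\Xi|_D^2\ge a^2/\beta-\varepsilon^2N$. Otherwise this inequality holds trivially, because $a^2\le\beta\operatorname{Tr}D^2$.

Finally, $(|x|-1/4)_+\le x^2$, and Wick's formula gives $\mathbb E\operatorname{Tr}\Xi^4\le3\operatorname{Tr}\Omega^2\le N$. Thus $\mathbb E\|Y-\varepsilon\Xi\|^2\le\varepsilon^4N$. Now (6) follows from $|Y|_D^2\ge\frac12\varepsilon^2|\Xi|_D^2-\|Y-\varepsilon\Xi\|^2$. ■

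**Theorem 3** *Assume (5). Let $0<d\le m$ and $0<\eta\le1$, and suppose $\varepsilon^2\le\eta^2\beta d^2/(600Nm^2)$. There is a random real matrix $R\succeq0$, supported on $\mathcal W$, with*

$$\operatorname{rank}R\le2d,\qquad\mathbb ER\preceq I,\qquad\operatorname{Tr}\Omega(I-\mathbb ER)\le\eta\beta,\qquad\mathbb E\,e(R^{1/2})\le\frac{Cm^2}{d\eta^2\beta}\,e(L).$$

*It is computed from a fixed number $j<k=\lceil1000m^2/(\varepsilon^2d\eta^2\beta)\rceil$ of independent copies of $Y$, and $\|R\|_2\le(5/4)^k$.*

*Proof:* Let $F_j=(I+Y_j)^{1/2}$ for independent copies $Y_j$, and let $K_j=F_j\cdots F_1$ with $K_0=I$. Since $\mathbb EF_j^2=I$, we have $\mathbb EK_jK_j^*=\mathbb EK_j^*K_j=I$. Let $\rho_j$ be the restriction of $K_jK_j^*$ to $\mathcal W$, and define

$$h_j=1+\frac{\operatorname{Tr}\rho_j}d,\qquad D_j=\rho_j(h_jI+\rho_j)^{-1},\qquad\Phi_j=h_j\log\det(I+\rho_j/h_j).$$

Then $\Phi_j\ge0$, $\Phi_0\le m$, and $\mathbb Eh_j\le2m/d$. Fewer than $d$ eigenvalues of $\rho_j$ exceed $h_j$. We show that these eigenvalues eventually carry almost all the mass, as weighted by $\Omega$.

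*Decrease of the potential.* Condition on $K_j$, omit the index $j$, and write $Y=Y_{j+1}$. Put

$$y=\frac{\operatorname{Tr}\rho Y}{dh},\qquad H=D^{1/2}(Y-yI)D^{1/2}.$$

Both have mean zero. Also $|y|\le1/4$, $\|H\|_2\le1/2$ and $h_{j+1}=h(1+y)$. The matrix $\rho_{j+1}$ has the same spectrum as $\rho^{1/2}(I+Y)\rho^{1/2}$. Factoring $I+\rho/h$ out of the determinant gives

$$\Phi_{j+1}=(1+y)\Phi+h(1+y)\operatorname{Tr}\log\Big(I+\frac H{1+y}\Big).$$

Since $\log(1+x)\le x-x^2/4$ for $|x|<1$, the conditional mean of $\Phi_{j+1}$ is at most $\Phi-\frac h5\mathbb E\|H\|^2$.

Apply (6) and sum over $j<k$. With $a_j=\operatorname{Tr}\Omega D_j$, some $j<k$ satisfies

$$\mathbb E[h_ja_j^2]\le\beta\left(\frac{10m}{k\varepsilon^2}+\frac{6\varepsilon^2Nm}d\right).$$

Fix this $j$ and omit it again. The Cauchy–Schwarz inequality and the conditions on $k$ and $\varepsilon$ give

$$(\mathbb E[ha])^2\le\mathbb Eh\cdot\mathbb E[ha^2]\le\eta^2\beta^2/25. \tag{7}$$

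*Truncation.* Let $\psi(x)=\min\{|x|,\,2(|x|-\sqrt h)_+\}$ and $R_0=\psi((KK^*)^{1/2})^2$. Because $h\ge1$, the matrix $R_0$ is supported on $\mathcal W$. Its rank is below $d$. Comparing eigenvalues shows that $0\preceq\rho-R_0\preceq5hD$. Hence $\mathbb ER_0\preceq I$, and (7) gives $\operatorname{Tr}\Omega(I-\mathbb ER_0)\le\eta\beta$.

*Growth of the cost.* The map $\mathcal F(A)=\mathbb EF_1AF_1$ is self-adjoint. It is a contraction, since $|\langle A,\mathcal FA\rangle|=|\mathbb E\langle F_1A,AF_1\rangle|\le\|A\|^2$. Direct expansion gives

$$\mathbb E\|[X_t,K]\|^2=2\langle X_t,(1-\mathcal F^j)X_t\rangle,$$

$$\mathbb E(K-I)(K-I)^*=\mathbb E(K-I)^*(K-I)=2\big(I-(\mathbb EF_1)^j\big).$$

Here $0\preceq\mathbb EF_1\preceq I$. The inequality $1-x^j\le j(1-x)$ on $[-1,1]$ therefore shows that

$$\mathbb E\,e(K-I)\le j\,\mathbb E\,e(F_1-I)\le2k\varepsilon^2e(L). \tag{8}$$

Let $\tilde K=\left(\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right)$. The matrix $\psi(\tilde K)$ is block diagonal with first block $R_0^{1/2}$. Since $\psi$ is $2$-Lipschitz, (1) gives $\ell(R_0^{1/2})\le8\ell(K-I)$. We also have $\psi(x)\le2|x-1|$. Applying this to $\tilde K$ and the vector $(u,u)$ gives

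$$\|R_0^{1/2}u\|^2\le4\|(K-I)u\|^2+4\|(K-I)^*u\|^2\quad\text{for every }u.$$

Together these show that $e(R_0^{1/2})\le8e(K-I)$.

Finally let $R=(R_0+\overline{R_0})/2$. The rank at most doubles, and the bounds on the mean persist because $\Omega$ is real. Lemma 1(b) gives $e(R^{1/2})\le2e(R_0^{1/2})$. Now use (8). ■

### 3.3 An Initial Projection and Small Pieces

We return to the output of Lemma 3. Put $w=10^{-4}/\omega$ and $b(\tau)=\operatorname{Tr}\mu\,\mathbf 1(\mu\le\tau)$.

**Lemma 5** *One can compute $\tau\in[1/2,3/5]$ such that $P_0=\mathbf 1(\mu>\tau)$ has $q(P_0)\le C\sqrt\gamma N$, and the deficit $\delta=r-\operatorname{rank}P_0$ satisfies $0\le\delta\le b:=b(\tau)$. If $\delta>\sqrt\gamma N$, one can also compute $s>0$ such that the number $m(s)$ of eigenvalues of $\mu$ in $[s,\tau-w]$ satisfies*

$$m(s)\ge1.5\,b,\qquad s\,m(s)\ge\frac b{100\,\omega}. \tag{9}$$

*Proof:* The function $\log(b(\tau)+\sqrt\gamma N)$ is nondecreasing on $[0,3/5]$, with total increase at most $\omega$. For uniform $\tau\in[1/2,3/5]$, its mean increase from $\tau-w$ to $\tau$ is at most $10w\omega=10^{-3}$. By Markov's inequality and Lemma 1(d), some $\tau$ has both $q(P_0)\le C\sqrt\gamma N$ and

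$$b(\tau)-b(\tau-w)\le0.01\,\big(b(\tau)+\sqrt\gamma N\big).$$

The assumption following Lemma 3 gives $\delta\ge0$, and $\operatorname{Tr}\mu=r$ gives $\delta\le b$.

If $\delta>\sqrt\gamma N$, then $\int_0^{3/5}m(s)\,ds=b(\tau-w)\ge0.98b$. Suppose (9) failed for all $s\ge s_0=\sqrt\gamma/100$. The integral would then be at most

$$s_0N+0.9b+\frac{b\log(1/s_0)}{100\,\omega}\le0.92b,$$

a contradiction. Both parameters can be found by scanning the breakpoints determined by the eigenvalues of $\mu$. ■

If $\delta\le\sqrt\gamma N$, then $P_0$ already proves Theorem 2. **Assume from now on that $\sqrt\gamma N<\delta\le b$.**

**Lemma 6** *For each $d\in[\gamma N,b]$ there is a random real matrix $Z$ with $0\preceq Z\preceq I-P_0$ and $\operatorname{rank}Z\le2d$, such that $p=\mathbb E\operatorname{rank}Z$ is positive and*

$$\mathbb E\operatorname{Tr}Z^2\ge0.99\,p,\qquad\mathbb EZ^2\preceq\frac p{1.48\,b}\,I,\qquad\mathbb E\,e(Z)\le\frac pd\cdot\frac{C\omega^6\gamma N^2}b .$$

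We call $Z$ a *$d$-piece*.

*Proof:* We localize the $A_i$ to the range of eigenvalues chosen in Lemma 5, apply Theorem 3, and then flatten the spectrum.

Let $\sigma=(\mu-\mu^2)^{1/2}$. By (2), (3) and Lemma 1(b), $\ell(\sigma)\le2\gamma N$. Define $\chi=\chi_1(\sigma)\chi_2(\mu)$ as follows. The function $\chi_1$ is determined by

$$x\chi_1(x)=\min\{x,\,2(x-\sqrt s/4)_+\},\qquad\chi_1(0)=0.$$

The function $\chi_2$ equals $1$ below $\tau-w$, equals $0$ above $\tau$, and is linear between. Thus $\chi$ is $1$ on eigenvalues of $\mu$ in $[s,\tau-w]$ and vanishes outside $(s/16,\tau)$.

Put $L_i=\chi A_i$, so that $\Omega=\chi^2\sigma^2$. Conditions (5) hold with $\varepsilon^2=\gamma^3$. To bound $e(L)$, note that

$$\sum_i\|[X_t,\chi]A_i\|^2=\|[X_t,\chi]\sigma\|^2,\qquad[X_t,\chi]\sigma=[X_t,\chi\sigma]-\chi[X_t,\sigma].$$

Formula (1) in an eigenbasis of $\mu$ gives $\ell(\chi\sigma)\le8\ell(\sigma)+2\ell(\mu)/w^2$. Also, $\sum L_iL_i^T$ and $\sum L_i^TL_i$ are both at most $\sigma^2$. The product rule for commutators and (3) now give $e(L)\le C\omega^2\gamma N$.

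Let $\Pi=\mathbf 1(s\le\mu\le\tau-w)$. Then $\Omega\succeq0.4s\,\Pi$. By (9),

$$\frac b{250\,\omega}\le\beta\le b,\qquad m(s)\le m\le\frac{16b}s\le1600\,\omega\,m(s).$$

Apply Theorem 3 with $\eta=1/(25000\,\omega)$. Its condition on $\varepsilon$ holds for small $\gamma$, since $\eta^2\beta d^2/(Nm^2)\ge c\gamma^{5/2}/\omega^3$. We obtain $k\le\mathrm{poly}(1/\gamma)$ and

$$\operatorname{Tr}\Pi(I-\mathbb ER)\le\frac{\eta b}{0.4s}\le0.01\,m(s).$$

Consequently

$$\operatorname{Tr}\mathbb ER\ge0.99\,m(s)\ge1.48\,b,\qquad\frac{\mathbb E\,e(R^{1/2})}{\operatorname{Tr}\mathbb ER}\le\frac{C\omega^6\gamma N^2}{db}. \tag{10}$$

Let $\psi$ be $0$ on $[0,1]$, $1$ on $[1.005,\infty)$, and linear between. Draw $x$ uniformly from $(0,x_{\max}]$, where $x_{\max}=(5/4)^k$, and set $Z=\psi((R/x)^{1/2})$. Then $p=\operatorname{Tr}\mathbb ER/x_{\max}$. Moreover $\mathbb EZ^2=c_0\,\mathbb ER/x_{\max}$ for a constant $c_0\in[0.99,1]$.

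For $a\ge a'\ge0$ we have

$$\int_0^\infty\big(\psi(a/\sqrt x)-\psi(a'/\sqrt x)\big)^2dx\le C(a-a')^2 .$$

Indeed, if $a'\le a/2$ the integral is at most $a^2$. Otherwise the integrand is at most $200^2(a-a')^2/x$ and is supported in $[a^2/5,a^2]$. By (1), $\mathbb E\,e(Z)\le C\,\mathbb E\,e(R^{1/2})/x_{\max}$. The claims follow from (10). ■

### 3.4 Sums of Pieces

Let $n_+(S)$ denote the number of eigenvalues of $S$ that are at least $0.01$.

**Lemma 7** *Let $Z_1,Z_2,\dots$ be finitely many independent pieces, each of rank at most $2d$, with total expected rank $N'\le5b$. Put $S=\sum_iZ_i^2$. Except with probability $Cd/N'$,*

$$\operatorname{rank}S\le1.01\,N',\qquad n_+(S)\ge\frac{0.95\,N'}{1+N'/(1.48\,b)} .$$

*Proof:* Write $\alpha=N'/(1.48b)$. Lemma 6 and independence give

$$\mathbb E\operatorname{Tr}S^2\le\sum_i\mathbb E\operatorname{Tr}Z_i^4+\operatorname{Tr}(\mathbb ES)^2\le(1+\alpha)N',$$

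$$\mathbb E\operatorname{Tr}S\,\mathbf 1(S\ge0.01)\ge0.99N'-0.01N'.$$

By the Cauchy–Schwarz inequality, $\mathbb En_+(S)\ge0.96N'/(1+\alpha)$.

Deleting $Z_i$ changes $n_+(S)$ by at most $\operatorname{rank}Z_i$. The Efron–Stein inequality therefore bounds its variance by $2dN'$. The same bound holds for the variance of $\sum_i\operatorname{rank}Z_i$. Chebyshev's inequality finishes the proof. ■

### 3.5 Connections to Related Work

The spectral bound for CCA and the study of its equality case are due to Wang, Banerjee and Boley [18]. For tensors, the corresponding initialization is the higher-order SVD [5]. Fahrbach and Ghadiri [6] showed that it and its usual refinements can lose their full worst-case factor. Approximation schemes for Tucker decomposition, such as those of [13], enlarge the rank or take time exponential in it.

Hastings [9] proved a Cheeger inequality for subspaces; see also [10, 17]. His eigenbasis argument underlies Lemma 1(c) and (d). Maehara and Murota [12] use almost commuting matrices for simultaneous block diagonalization. These methods do not prescribe the dimension of the subspace they return.

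The closest results with a size constraint concern graphs. Guruswami et al. [8] found almost perfect bisections with a loss of roughly $\gamma^{1/3}$. Raghavendra and Tan [16] obtained $O(\sqrt\gamma)$, including for minimum bisection. Corollary 1 is a noncommutative counterpart of their theorem.

Several tools are borrowed. Lemma 3 follows the global correlation method [4, 16], using reweighting as in [3]. Lemma 1(b) is a form of the Araki–Yamagami inequality [1]. The argument for (8) is the one that gives Hilbert space Markov type 2 [2]. The product $K_j$ is a quantum trajectory, and the purification of such trajectories is studied in [7, 11]. The new ingredients are the cover in Theorem 3, which controls rank and cost together, and its use below to reach a prescribed dimension.

## 4 Algorithm

### 4.1 Rounding to a Given Dimensionality

Let $N_j=1.5^{\,j-J}b/100$ for $1\le j\le J$, where $J$ is the least positive integer for which $N_1\le\sqrt\gamma N/2$. Then $J\le C\omega$ and $N_1\ge\sqrt\gamma N/100$. Put $N_0=0$ and $d_j=N_j/(C_1\omega)$, with $C_1$ a large constant. For small $\gamma$, every $d_j$ lies in $[\gamma N,b]$.

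A *batch of size $N'$* is a sum $\sum Z_i^2$ of independent pieces whose total expected rank lies in $[N',1.001N']$. We use the following independent batches.

- For $1\le j\le J$, take one batch of $d_j$-pieces of size $N_j-N_{j-1}$. Let $S_j$ be the sum of the first $j$ of these.
- Take $800$ batches of $d_J$-pieces, each of size $b/200$. Let $S'_l$ be the sum of the first $l$ of these.

Such batches exist because one piece has expected rank at most a thousandth of the batch size. Each uses at most $2x_{\max}$ pieces. Finally, put $\phi(x)=x/(x+\kappa)$ with $\kappa=1/(400J)$.

**Algorithm 1** Rounding to a prescribed dimension

1. Compute $\mu$ and the $A_i$ by Lemma 3, passing to complements if necessary.
2. Compute $P_0$ by Lemma 5. If $\delta\le\sqrt\gamma N$, return it.
3. Sample the batches. For $0\le l\le800$, form
$$\Lambda_l=\phi(S_l')+2\sum_{j=1}^J\phi(S_j).$$
4. Draw $\tau_j$ uniformly from $2(J-j)+[1,5/4]$ for $j\le J$, and $\tau_{J+1}$ uniformly from $[1/4,1/2]$.
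5. For each $l$, set $Q_0=0$ and $Q_j=\mathbf 1(\Lambda_l>\tau_j)$. Call the differences $Q_j-Q_{j-1}$ *shells*.
6. Over all $l$ and all sums $Q$ of distinct shells of $\Lambda_l$, return the projection $P=P_0+Q$ minimizing $q(P)+|\operatorname{rank}P-r|$.

The stopping indices in Theorem 3 and the numbers of pieces in the batches are not known in advance. There are only $\exp(\mathrm{poly}(1/\gamma))$ possibilities. We run Steps 3–6 for all of them and keep the best output.

*Proof of Theorem 2:* The running time is as claimed. Every matrix is obtained from elements of $\mathcal A$ by algebraic operations, functional calculus on block matrices, and real parts. Hence $P\in\mathcal A$. All pieces annihilate the range of $P_0$, so $P$ is a projection. Consider the run with the correct parameters.

*The batches.* For large $C_1$, Lemma 7 and a union bound show that the following hold with probability at least $0.95$:

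$$\operatorname{rank}S_j\le1.02N_j,\qquad n_+(S_j)\ge0.94N_j\qquad(1\le j\le J),$$

$$\operatorname{rank}(S'_{l+1}-S'_l)\le0.0051\,b\quad(0\le l<800),\qquad n_+(S'_{800})\ge b .$$

The last bound uses $0.95\cdot4/(1+4/1.48)>1$.

*Fine adjustment.* Fix $l$ and $j\le J$. On $\ker S_j$, the quadratic form of $\Lambda_l$ is at most $2(J-j)+1$. Since $\phi$ is operator monotone,

$$\Lambda_l\succeq2(J-j+1)\,\phi(S_j).$$

As $\phi(0.01)\ge1-1/(4J)$, at least $n_+(S_j)$ eigenvalues of $\Lambda_l$ are at least $2(J-j)+3/2$. The min–max principle gives

$$0.94N_j\le\operatorname{rank}Q_j\le1.02N_j. \tag{11}$$

Thus $\operatorname{rank}Q_1\le\sqrt\gamma N$, and $\operatorname{rank}Q_{j+1}\le2\operatorname{rank}Q_j$ for $1\le j<J$. By induction, every number in $[0,\operatorname{rank}Q_J]$ is within $\sqrt\gamma N$ of the rank of a sum of some of the first $J$ shells. Also $\operatorname{rank}Q_J\ge0.0094b$, for every $l$.

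*Coarse adjustment.* Let $r_l$ be the rank of $Q_{J+1}$ for $\Lambda_l$. We have $r_0\le\operatorname{rank}S_J\le0.0102b$ and $r_{800}\ge n_+(S'_{800})\ge\delta$. By the resolvent identity, $\Lambda_{l+1}-\Lambda_l$ has rank at most $0.0051b$. Hence $r_{l+1}\le r_l+0.0051b$.

Take the least $l$ with $r_l\ge\delta$. If $\delta\le\operatorname{rank}Q_J$, choose among the first $J$ shells. Otherwise $r_l-\delta\le0.0051b\le\operatorname{rank}Q_J$, also when $l=0$, and we remove some of those shells from $Q_{J+1}$. In both cases we obtain a sum of shells $Q$ with

$$|\operatorname{rank}Q-\delta|\le\sqrt\gamma N.$$

*The cost.* By Lemma 6, the expected total cost of the pieces in any one batch is at most $C\omega^7\gamma N^2/b$. With probability at least $0.95$, the total over all batches is therefore at most $C\omega^8\gamma N^2/b$.

The function $x\mapsto\phi(x^2)$ is $\kappa^{-1/2}$-Lipschitz. Lemma 1(a), Lemma 1(b) and the triangle inequality give, for every $l$,

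$$e(\Lambda_l)\le C\omega^{11}\gamma N^2/b .$$

Since $\operatorname{rank}\Lambda_l\le5b$ and $b\ge\sqrt\gamma N$, Lemma 1(c) bounds the mean of each $e(Q_j)$ over its threshold by $C\omega^{11}\sqrt\gamma N$. With probability at least $0.95$, all $l$ therefore satisfy $\sum_je(Q_j)\le C\omega^{12}\sqrt\gamma N$.

Two eigenvectors separated by $Q$ are separated by some $Q_j$, and $Q\preceq Q_{J+1}$. So (1) gives $e(Q)\le\sum_je(Q_j)$. We conclude that

$$q(P_0+Q)\le2q(P_0)+2e(Q)\le C\omega^{12}\sqrt\gamma N .\qquad■$$

### 4.2 CCA for a Given Dimensionality

*Proof of Theorem 1:* We may assume $\gamma$ is small. If the $r$-th largest eigenvalue of $M$ is zero, its leading eigenspace captures all the energy. Otherwise scale this eigenvalue to $1$ and take $G=M$, so that $N=2M_T$. Then $f_1^{\max}=r+\operatorname{Tr}G_+$, and every projection satisfies

$$f_1^{\max}-f(P)=q(P)+r-\operatorname{rank}P. \tag{12}$$

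An optimal projection therefore meets the hypothesis of Theorem 2. Let the output $P$ of that theorem have rank $r'$.

If $r'<r$, enlarge its range, which cannot decrease $f$. If $r'>r$, remove the $r'-r$ lowest eigenvectors of the compression of $M$ to its range. By interlacing, their eigenvalues are at most $1$, so $f$ decreases by at most $2(r'-r)$. Now apply (12). ■

### 4.3 Tucker Approximation for Given Ranks

Wang, Banerjee and Boley proposed extending their analysis to general tensor decompositions. Theorem 2 gives such an extension.

Let $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_\nu}$ have norm one. Let $G_k$ be the Gram matrix of its $k$-th unfolding, and let $b_k$ be the sum of the $r_k$ largest eigenvalues of $G_k$. For projections $P_k$ of rank $r_k$ acting on the respective modes, the captured energy is $f=\|P_1\cdots P_\nu\mathcal T\|^2$. Each $b_k$ is an upper bound on its maximum $f^{\max}$.

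**Theorem 4** *Fix $\nu\ge2$ and $0<\gamma\le1/2$. If $f^{\max}\ge b_k-\gamma$ for every $k$, a randomized polynomial-time algorithm finds projections of ranks exactly $r_1,\dots,r_\nu$ with*

$$f\ge f^{\max}-C_\nu\sqrt\gamma\,\log^{12}(1/\gamma).$$

*Proof:* Constants in this proof may depend on $\nu$, and we may assume $\gamma$ is small. Let $u=\gamma/\max_kn_k$. Let $\theta_k=c_ku$ be the least integer multiple of $u$ exceeding the $r_k$-th eigenvalue of $G_k$. Set

$$\mathcal A=\bigoplus_k\mathbb R^{n_k\times n_k}\otimes I_{c_k},\qquad G=\bigoplus_k(G_k/\theta_k)\otimes I_{c_k},\qquad r=\sum_kc_kr_k .$$

The matrices have polynomial size, and $N=2\nu/u$.

For each $k\ge2$, each slice $A\in\mathbb R^{n_1\times n_k}$ of $\mathcal T$, and each $i\le c_1$ and $j\le c_k$, introduce a symmetric matrix $X$. Its $(1,k)$ block is $A\otimes e_ie_j^T/\sqrt{c_1c_ku\nu}$, its $(k,1)$ block is the transpose, and its other blocks vanish. The squares of these matrices sum to at most $G$.

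For $P=\bigoplus_kP_k\otimes I$ with $\operatorname{rank}P_k=s_k$, we have

$$u\,q(P)=\frac1\nu\sum_{k\ge2}\|(P_1-P_k)\mathcal T\|^2+\sum_k\pi_k,$$

where the numbers $\pi_k=\operatorname{Tr}(G_k-\theta_kI)_+-\operatorname{Tr}P_k(G_k-\theta_kI)$ are nonnegative and satisfy

$$\pi_k=b_k-\|P_k\mathcal T\|^2+\theta_k(s_k-r_k)+O(\gamma). \tag{13}$$

At the optimum, $\|(P_k-P_1\cdots P_\nu)\mathcal T\|^2\le\gamma$ and $\pi_k=O(\gamma)$. So Theorem 2 applies. With $\xi=\sqrt\gamma\log^{12}(1/\gamma)$, its output has

$$uq(P)=O(\xi),\qquad\sum_k\theta_k(s_k-r_k)=O(\xi).$$

Projections on different modes commute. Hence $\|P_k\mathcal T\|^2$ and $\|P_1\mathcal T\|^2$ differ by at most $\|(P_1-P_k)\mathcal T\|^2$. Equation (13) now gives, for every $k$,

$$\theta_k(s_k-r_k)=\|P_1\mathcal T\|^2-f^{\max}+O(\xi).$$

Summing over $k$ shows that both sides are $O(\xi)$. Therefore

$$f\ge\|P_1\mathcal T\|^2-\sum_{k\ge2}\|(P_1-P_k)\mathcal T\|^2\ge f^{\max}-O(\xi).$$

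Correcting the rank in mode $k$ as in Section 4.2 loses at most $\theta_k|s_k-r_k|=O(\xi)$. ■

## 5 An Example and a Lower Bound

The standard method has no guarantee that tends to zero with $\gamma$. Take $r=1$ and

$$X_1=\sqrt{1-\epsilon}\;e_1e_1^T,\qquad X_\pm=\tfrac{\sqrt3}2\,v_\pm v_\pm^T,\qquad v_\pm=\big(0,\sqrt{2/3},\pm\sqrt{1/3}\big)^T .$$

Then $M=\operatorname{diag}(1-\epsilon,1,1/2)$, so $f_1^{\max}=1$. The initialization $e_2$ is a fixed point of both iterations in [18] and has value $2/3$. The vector $e_1$ has value $1-\epsilon$. Similarly, the hard examples for Tucker algorithms in [6] satisfy the hypothesis of Theorem 4 with arbitrarily small $\gamma$.

We next show that the square root in Theorem 1 is needed, assuming the Small-Set Expansion Hypothesis [14]. Raghavendra, Steurer and Tulsiani [15, Theorem 3.5 and Corollary 3.6] derive the following from that hypothesis. For arbitrarily small $\epsilon$, given a weighted graph of total volume one, it is NP-hard to distinguish two cases:

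- some set of volume $1/2$ has cut weight at most $\epsilon$;
- every set of volume in $[0.2,0.8]$ has cut weight at least $c\sqrt\epsilon$.

**Proposition 1** *Under the Small-Set Expansion Hypothesis, for arbitrarily small $\gamma$ it is NP-hard to distinguish $f_1^{\max}-f^{\max}\le\gamma M_T$ from $f_1^{\max}-f^{\max}\ge c\sqrt\gamma\,M_T$. This holds for covariance matrices of rank one.*

*Proof:* Choose $K$ much larger than the number of vertices divided by $\epsilon$. Replace vertex $i$ by $n_i=\lceil K\operatorname{vol}(i)\rceil$ copies. Spread $K$ times each edge weight evenly over the corresponding pairs, and join copies of the same vertex by edges of weight $1/n_i$.

The new graph has $n$ vertices, weights $W_{ij}$, and degrees at most $2$. Any set can be made a union of whole groups of copies by moving at most twice its cut weight in vertices. So in the first case some set of size $r=\lfloor n/2\rfloor$ has cut at most $2\epsilon n$. In the second case every set of size in $[0.3n,0.7n]$ has cut at least $c\sqrt\epsilon\,n$.

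Use the matrices $\frac12\sqrt{W_{ij}}(e_i\pm e_j)(e_i\pm e_j)^T$ for $i<j$, together with $\sqrt{3-\deg i}\;e_ie_i^T$. Then $M=3I$, and $f_1^{\max}-f(P)=\ell(P)$ at rank $r$. For a coordinate projection, $\ell$ is half the cut weight. This handles the first case.

For a general $P$, round its diagonal to a coordinate projection $Q$. The matrices $e_ie_i^T$ give

$$|\operatorname{rank}Q-r|\le\|P-Q\|^2\le2\sum_iP_{ii}(1-P_{ii})\le2\ell(P).$$

Hence $\ell(Q)\le C\ell(P)$. In the second case it follows that $\ell(P)\ge c\sqrt\epsilon\,n$. Rounding the square roots to sufficient precision preserves the gap. ■

## 6 Conclusions

We have shown that CCA can be solved almost optimally, at exactly the prescribed dimension, whenever its spectral bound is almost attained. The loss is the square root of the gap, up to logarithms, and this exponent is optimal under the Small-Set Expansion Hypothesis. The same method finds almost invariant subspaces of any prescribed dimension and applies to Tucker approximation.

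Two questions remain. We have not optimized the logarithmic factor, and we do not know whether it can be removed, as it can for graphs. Also, the degree of the polynomial running time depends on $\gamma$, so the result is not yet a practical method. This dependence enters only through Lemma 3, and a faster construction of the relaxation would remove it.
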